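\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Dense Subsystems of Arbitrary Orthonormal Systems]{Weak Type Maximal Bounds for Dense Subsystems of Arbitrary Orthonormal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\varphi_i)_{i=1}^n$, $n\geq 3$, be any orthonormal system on a probability space, and let $0<\varepsilon<1$. We assume no bound on the functions beyond $\|\varphi_i\|_2=1$. We prove that there is a set $I\subset[n]$ with $|I|\geq n^{1-\varepsilon}$ such that, for every $a\in\mathbb{C}^n$,
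$$
\Bigg\|\max_{m\leq n}\Big|\sum_{i\in I,\ i\leq m}a_i\varphi_i\Big|\Bigg\|_{2,\infty}\leq K(\varepsilon)\log\log n\cdot\|a\|_2 ,
$$
where the norm on the left is that of weak $L^2$. The factor $\log\log n$ can be dropped if the functions satisfy a uniform $L^2\log^\alpha L$ condition, $\alpha>0$, in which each function is compared with a height of its own.

It follows that every infinite orthonormal system has a subsystem $(\varphi_{n_k})$ with $n_k\leq k^{1+\varepsilon}$ such that $\sum a_k\varphi_{n_k}$ converges almost everywhere whenever $\sum|a_k|^2(\log\log (k+2))^2<\infty$. In 1985 Kashin asked whether this holds with no weight. We reach his growth rate, but we do not remove the weight.

We close with unbounded systems for which Bernoulli selection at polylogarithmic density loses a factor of order $\sqrt{\log n/\log\log n}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
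Let $(\Omega,\mu)$ be a probability space and write $[n]=\{1,\dots,n\}$. For a function $g$ on $\Omega$, set
$$
\|g\|_{2,\infty}:=\sup_{\lambda>0}\lambda\,\mu(|g|>\lambda)^{1/2}.
$$
An orthonormal system $(\varphi_i:\Omega\to\mathbb{C})_{i=1}^n$ and a vector $a\in\mathbb{C}^n$ give the maximal partial sum
$$
\M a:=\max_{m\leq n}\Big|\sum_{i\leq m}a_i\varphi_i\Big|.
$$
An infinite orthonormal system is a \emph{convergence system} if $\sum a_k\varphi_k$ converges almost everywhere for every $a\in\ell^2$. For general systems one has the following theorem of Menshov and Rademacher, in which the order of both logarithmic factors is sharp (see \cite{KS}).

\begin{theorem}\label{MR}
Every orthonormal system of $n$ functions satisfies
$$
\|\M a\|_2\leq(\lceil\log_2n\rceil+1)\|a\|_2 .
$$
If $(F_r)_{r\geq 2}$ are orthogonal and $\sum\|F_r\|_2^2\log^2r<\infty$, then $\sum F_r$ converges almost everywhere.
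\end{theorem}

Marcinkiewicz and Menshov showed that every infinite orthonormal system contains a convergence subsystem $(\varphi_{n_k})$. Bennett \cite{Bennett} asked whether the growth of $n_k$ can be bounded independently of the system. In \cite{Kashin85}, Kashin proved that it can, and asked whether the rate $k^{1+\varepsilon}$ is enough. Bareladze \cite{Bareladze}, who also recounts this history, showed that no rate $o(k\log k)$ is enough. The best published upper bound known to us is due to Karagulyan \cite{Karagulyan}.

\begin{theorem}
Let $\lambda>1$. Every infinite orthonormal system contains a convergence subsystem with $n_k\leq\lambda^k$ for all large $k$.
\end{theorem}

The finite form of Kashin's question asks for $n^{1-\varepsilon}$ of the $n$ functions on which $\M$ is bounded. For uniformly bounded systems this follows from Bourgain's $\Lambda(p)$ theorem \cite{Bourgain89}, because a $\Lambda(p)$ inequality with $p>2$ implies a maximal inequality (see \cite{KS,CK}).

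\begin{theorem}\label{Bourgain}
Let $p>2$, and let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_\infty\leq1$. There is $I\subset[n]$ with $|I|\geq n^{2/p}$ such that $\|\sum_{i\in I}a_i\varphi_i\|_p\leq K(p)\|a\|_2$ for all $a$.
\end{theorem}

Other proofs were given by Talagrand \cite{Talagrand95} and by Burstein, Iosevich and Krause \cite{BIK}. To control $\M$ on denser subsystems, Kashin and Limonova \cite{KL} replaced $L^p$ by Orlicz spaces close to $L^2$, and Limonova \cite{Limonova} treated systems bounded in $L^p$ for some $p>2$. The starting point of this paper is the following estimate of that kind, due to Burstein \cite{Burstein}.

\begin{theorem}\label{Burstein}
Let $\alpha>0$, and let $\Phi$ be a Young function that is quadratic near $0$ and equals $u^2\log^\alpha u$ for large $u$. Let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_\infty\leq1$. For large $n$ there is $I\subset[n]$ with $|I|\geq n/(e\log^{\alpha+1}n)$ such that, for all $a$,
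$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\leq K(\Phi)(\log\log n)^{\alpha/2}\|a\|_2 .
$$
\end{theorem}

These results all assume a uniform bound in a space smaller than $L^2$. So does Bourgain's $\log\log n$ bound for rearranged systems \cite{Bourgain89b}, which Lewko \cite{Lewko} has shown to be sharp. Kashin's question allows no such assumption, and then inequalities of $\Lambda(p)$ type fail. For example, the normalized indicators of $n$ disjoint sets of measure $1/n$ each have $\Phi$-norm of order $\log^{\alpha/2}n$. We know of no published bound for subsystems of polynomial size of an arbitrary orthonormal system that improves on the order $\log n$ in Theorem \ref{MR}.

Our main result, Theorem \ref{main}, gives the weak type $(2,2)$ bound $K(\varepsilon)\log\log n$ on a subsystem of size $n^{1-\varepsilon}$ of every orthonormal system. Theorem \ref{infinite} deduces almost everywhere convergence at the growth rate $k^{1+\varepsilon}$, for coefficients with $\sum|a_k|^2(\log\log(k+2))^2<\infty$. Theorem \ref{orlicz} removes the factor $\log\log n$ from the finite inequality when
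$$
\int|\varphi_i|^2\,\big|\log(|\varphi_i|/\lambda_i)\big|^\alpha\,d\mu\leq R
$$
for some $\alpha>0$ and some numbers $\lambda_i>0$, which may be unrelated to each other.

\begin{remark}
We do not settle Kashin's question. We do not know whether the doubly logarithmic factors are needed, or whether weak $L^2$ can be replaced by $L^2$ in Theorem \ref{main}.
\end{remark}

The proof has three steps. First, we pass to $n^{1-O(\varepsilon)}$ functions whose $L^2$ mass is distributed in nearly the same way among the possible heights, and we take a random subset of these. Second, we regard the worst coefficient vector for the random subset as a random variable, and reveal its entries from large to small. An entropy count shows that a fixed share of it is a martingale. Third, we bound the maximal function of this martingale. Doob's inequality does not suffice, since the order of revelation is not the order of summation. However, the square function of the low parts of the terms still to come can be estimated in advance from a small sample. This replaces the order of summation by a decomposition of a triangle of (height, coefficient size) pairs into rectangles, and the first step makes the rectangles summable.

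\begin{remark}
Several ingredients are borrowed. The principle that a short description cannot predict many elements of a random set underlies the proofs of Theorem \ref{Bourgain}, and is explicit in \cite{BIK}. Our entropy form of it is in the spirit of the encoding arguments for spread families in \cite{ALWZ,Rao}. The sampling is Maurey's empirical method \cite{Pisier}. Bisecting intervals according to mass is a classical device, used for instance in \cite{CK}. The example in Section \ref{lower} adapts the rearrangement of the Haar system due to Olevskii and Ul'yanov (see \cite{KS}).
\end{remark}

\section{Results}
We begin with the standard facts that we need. We then construct the martingale and estimate its maximal function. After that we prove the main result and its two companions, and we end with a lower bound for Bernoulli selection. The letter $K$ denotes absolute constants, and $K(\cdot)$ denotes constants depending only on the indicated parameters. Their values may change between occurrences. Logarithms are natural unless a base is shown.

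\subsection{Definitions and Theorems on Norms and Martingales}
Fix $0<\varepsilon<1$ and an orthonormal system $(\varphi_i)_{i=1}^n$. Set
$$
Q:=2^{\lceil20/\varepsilon\rceil},\qquad L:=\lceil\log_2n\rceil+1,\qquad\delta:=n^{-\varepsilon/2},
$$
and let $d$ be the least integer with $Q^d>n$. Then
\begin{equation}\label{d}
d\leq L,\qquad 2^d\leq2n^{\varepsilon/20}.
\end{equation}
``Large $n$'' always means $n\geq n_0(\varepsilon)$.

Let $g^*$ be the decreasing rearrangement of $|g|$. For $t$ in the set $T:=\{Q^{-j}:j=0,1,2,\dots\}$, define
$$
N_t(g):=t^{-1/2}\int_0^tg^*(s)\,ds,\qquad N(g):=\sup_{t\in T}N_t(g).
$$
These are norms, and they are monotone in $|g|$ (see \cite[Chapter 2]{BS}). We use three facts:
\begin{gather}
N_t(g)\leq t^{1/2-1/p}\|g\|_p\quad(1\leq p<\infty),\label{holder}\\
\|g\|_{2,\infty}\leq\sqrt Q\,N(g),\label{weak}\\
\sum_{t\in T}N_t(g)^2\leq8\|g\|_2^2.\label{hardy}
\end{gather}
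The first is H\"older's inequality. For the second, if $s=\mu(|g|>\lambda)>0$, choose $t\in T$ with $s/Q<t\leq s$; then $N_t(g)\geq\lambda\sqrt t$. For the third, the function $g^{**}(t)=t^{-1}\int_0^tg^*$ is decreasing and $N_t(g)^2=t\,g^{**}(t)^2$. So the sum is at most $2\int_0^1(g^{**})^2$, and Hardy's inequality applies. In particular, the supremum defining $N(g)$ is attained when $g\in L^2$.

Besides Doob's inequality, we need the following form of Burkholder's inequality.

\begin{theorem}\label{burkholder}
Let $\zeta_1,\dots,\zeta_k$ be bounded complex random variables adapted to a filtration $(\mathcal F_s)_{s=0}^k$. Then
$$
\E\Big[\max_{r\leq k}\Big|\sum_{s\leq r}\big(\zeta_s-\E[\zeta_s\mid\mathcal F_{s-1}]\big)\Big|^4\,\Big|\,\mathcal F_0\Big]\leq K\,\E\Big[\Big(\sum_s|\zeta_s|^2\Big)^2\,\Big|\,\mathcal F_0\Big].
$$
\end{theorem}

This combines Doob's inequality and the square function inequality in $L^4$ with the bound $\E(\sum_s\E[y_s\mid\mathcal F_{s-1}])^2\leq4\E(\sum_sy_s)^2$ for $y_s\geq0$ (see \cite{Burkholder}).

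\subsection{The Martingale of Coefficients}\label{mart}
In this section $n$ is large. Let $\mathcal A$ consist of $0$ and those numbers $\pm(1+1/L)^{-j}$, $j=0,1,2,\dots$, of modulus at least $1/n$. Then $|\mathcal A|\leq4L^2$.

Fix $B\subset[n]$, and let $I$ contain each element of $B$ independently with probability $\delta$. Suppose we are given:
\begin{itemize}
\item a family $\mathcal I$ of subsets of $B$, all of the same size, with $\Pr(I\in\mathcal I)\geq n^{-3}$;
\item for each $I\in\mathcal I$, a vector $a=a(I)\in\mathcal A^n$ supported in $I$, with $\|a\|_2\leq1$.
\end{itemize}
The symbols $\mathbb P$ and $\E$ will refer to the law conditioned on $I\in\mathcal I$. Integration over $\Omega$ is always written with $\int$ or a norm.

Rank the elements of $I$ by decreasing $|a_i|$, starting from rank $1$ and breaking ties by index. For $0\leq l<d$, let $S_l$ be the set of elements with rank in $[Q^l,Q^{l+1})$. We call $l$ their \emph{level}. The sizes $|S_l|$ are not random, and
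\begin{equation}\label{levels}
|S_l|\leq Q^{l+1},\qquad a_i^2\leq Q^{-l}\quad(i\in S_l).
\end{equation}
Put $\gamma_l:=\sum_{i\in S_l}a_i^2$ and $\bar\gamma_l:=\E\gamma_l$, so that $\sum_l\bar\gamma_l\leq1$.

Given $I$, draw independent \emph{samples} $Y_{l,s}$ for $0\leq l<d$ and $1\leq s\leq Q^l$. They all have the same law: a sample equals the pair $(i,l')$ with probability $a_i^2$ whenever $i\in S_{l'}$, and equals a dummy symbol with the remaining probability. Let $z_{l,i}:=a_i$ if $i\in S_l$, and let $z_{l,i}$ be the symbol $*$ otherwise.

We reveal these variables in rounds $l=0,1,\dots,d-1$. In round $l$ we first reveal all the samples $Y_{l,s}$, and then $z_{l,1},\dots,z_{l,n}$ one at a time. Let $\mathcal F_{l,i}$ be the $\sigma$-algebra generated by everything revealed before $z_{l,i}$, and let $\mathcal G_l:=\mathcal F_{l,1}$. Define
$$
p_{l,i}:=\mathbb P(i\in S_l\mid\mathcal F_{l,i}),\qquad U_l:=\{i\in S_l:p_{l,i}\leq L^{-3}\},\qquad U:=\bigcup_lU_l .
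$$
Thus $U$ is the set of indices whose appearance was unlikely just before they appeared.

\begin{lemma}\label{entropy}
We have
$$
\E\sum_{i\in U}a_i^2\geq Q^{-2}\sum_{l=1}^{d-1}\ \min_{I\in\mathcal I}\gamma_l .
$$
\end{lemma}

\begin{proof}
Suppose that $S_{l+1}\neq\emptyset$, so that $|S_l|=(Q-1)Q^l$. Every $i\in S_l$ has $a_i^2\geq Q^{-l-2}\gamma_{l+1}$. It is therefore enough to prove that $\E|U_l|\geq Q^l$.

Write $\mathbb H$ for Shannon entropy. For any set $S$, the event $S_l=S$ implies $S\subset I$, so $\mathbb P(S_l=S)\leq n^3\delta^{|S|}$. Hence
$$
\mathbb H(z_{l,1},\dots,z_{l,n})\geq\mathbb H(S_l)\geq\tfrac\varepsilon2|S_l|\log n-3\log n .
$$
The $\sigma$-algebra $\mathcal G_l$ is determined by at most $2Q^l$ samples and by a list of fewer than $Q^l$ indices with their coefficients. Each of these items takes at most $n^2$ values, so $\mathbb H(\mathcal G_l)\leq6Q^l\log n$. By the chain rule,
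\begin{equation}\label{entlow}
\sum_{i=1}^n\mathbb H(z_{l,i}\mid\mathcal F_{l,i})\geq\tfrac\varepsilon2|S_l|\log n-9Q^l\log n .
\end{equation}

On an atom of $\mathcal F_{l,i}$ where $p_{l,i}=p$, the entropy of $z_{l,i}$ is at most $p\log(1/p)+p\log(e|\mathcal A|)$. If $p>L^{-3}$, then $p\log(1/p)\leq p\log L^3$. If $p\leq L^{-3}$, we use $p\log(1/p)\leq p\log n+1/n$, which holds for all $p$. Moreover,
$$
\E\sum_ip_{l,i}=|S_l|,\qquad\E\sum_ip_{l,i}\one\{p_{l,i}\leq L^{-3}\}=\E|U_l| .
$$
So the left side of \eqref{entlow} is at most
$$
|S_l|\log(4eL^5)+\E|U_l|\log n+1 .
$$
For large $n$ we have $\log(4eL^5)\leq\frac\varepsilon4\log n$. Therefore
$$
\E|U_l|\geq\tfrac\varepsilon4(Q-1)Q^l-10Q^l\geq Q^l .\qedhere
$$
\end{proof}

Now define
$$
\zeta_{l,i}:=a_i\one\{i\in U_l\},\qquad b_{l,i}:=\E[\zeta_{l,i}\mid\mathcal F_{l,i}],\qquad\xi_{l,i}:=\zeta_{l,i}-b_{l,i}.
$$
The variable $\zeta_{l,i}$ is known once $z_{l,i}$ is revealed. So the $\xi_{l,i}$ are martingale differences in the order of revelation. They vanish for $i\notin B$, and
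\begin{equation}\label{xi}
\sum_i\E\xi_{l,i}^2\leq\bar\gamma_l,\qquad\sum_i\E|\xi_{l,i}|\leq2|S_l|^{1/2}\leq2Q^{(l+1)/2}.
\end{equation}
Let $\xi,b\in\mathbb R^n$ have coordinates $\sum_l\xi_{l,i}$ and $\sum_lb_{l,i}$, so that $a\one_U=\xi+b$. Since $\mathbb P(i\in U_l\mid\mathcal F_{l,i})\leq L^{-3}$, Cauchy--Schwarz gives $b_{l,i}^2\leq L^{-3}\E[\zeta_{l,i}^2\mid\mathcal F_{l,i}]$. Hence $\E\|b\|_2^2\leq dL^{-3}\leq L^{-2}$, and Theorem \ref{MR} gives
\begin{equation}\label{drift}
\E\|\M b\|_2\leq1 .
\end{equation}

It remains to estimate $\M\xi$. The next two lemmas do not use orthogonality. The first treats functions that are low compared with the levels involved. Its constant depends neither on $n$ nor on the number of levels.

\begin{lemma}\label{rectangle}
Let $t\in T$, $\eta>0$ and $\mathcal L\subset\{l_0,\dots,d-1\}$, where $0\leq l_0<d$. Let $(\psi_i)_{i\in B}$ be non-random functions on $\Omega$ with
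$$
\|\psi_i\|_2^2\leq\beta,\qquad t|\psi_i|^2\leq\eta\,Q^{l_0}.
$$
Put $\nu:=\beta\sum_{l\in\mathcal L}\bar\gamma_l$ and
$$
Z:=\max_{m\leq n}\Big|\sum_{l\in\mathcal L}\sum_{i\leq m}\xi_{l,i}\psi_i\Big| .
$$
Then $\E N_t(Z)\leq K\big(\nu^{1/2}+(\eta\nu)^{1/4}\big)$.
\end{lemma}

\begin{proof}
Put $\kappa:=\eta/t$. Until the last step we fix $x\in\Omega$ and omit it from the notation. For an interval $J\subset[n]$, let
$$
V(J):=\sum_{l\in\mathcal L}\ \sum_{i\in S_l\cap J}a_i^2|\psi_i|^2,\qquad V:=V([n]),\qquad v:=\E V .
$$
Then $\int v\,d\mu\leq\nu$. The index $j$ ranges over $0\leq j<d-l_0$.

\emph{Step 1: estimating $V$ in advance.} Let $\widehat V_j(J)$ be $Q^{-l_0-j}$ times the sum of $|\psi_i|^2$ over those samples $Y_{l_0+j,s}=(i,l)$ that lie in $J\times\mathcal L$. This is $\mathcal G_{l_0+j}$-measurable, and its mean given $I$ is $V(J)$. Let
$$
E_j:=\max_J|\widehat V_j(J)-V(J)|,\qquad E:=\sum_j2^jE_j,
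$$
where the maximum is over all intervals.

Given $I$, the contribution $|\psi_i|^2\one\{l\in\mathcal L\}$ of one sample has second moment at most $\kappa Q^{l_0}V$. In estimating the $L^2$ norm of $E_j$, we lose a factor $2$ by passing to initial intervals, and another factor $2$ by symmetrizing with random signs. We then sort the samples by $i$ and apply Doob's inequality in the signs, which costs a third factor $2$. Thus $\E E_j^2\leq64\kappa Q^{-j}v$. Since $Q\geq16$,
\begin{equation}\label{E}
\E E^2\leq K\kappa v .
\end{equation}

\emph{Step 2: partitions.} Let $\mathcal P_{-1}:=\{[n]\}$. Given a partition $\mathcal P_{j-1}$ into intervals, take in each cell $J$ the least point $c$ such that the parts of $J$ to the left and to the right of $c$ both have $\widehat V_j$-mass at most $\widehat V_j(J)/2$. These two parts, when nonempty, and the singleton $\{c\}$ are cells of $\mathcal P_j$. The partition $\mathcal P_j$ is $\mathcal G_{l_0+j}$-measurable.

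If $J'\in\mathcal P_j$ has more than one point, then so does its parent $J$, and $V(J')\leq\frac12V(J)+\frac32E_j$. By induction, $V(J')\leq2^{-j}(V+2E)$.

Let $V^{(j)}(J)$ be the part of the sum $V(J)$ that comes from levels $l\geq l_0+j$. If $J$ is a singleton, \eqref{levels} gives $V^{(j)}(J)\leq\kappa Q^{-j}$. Combining the two cases,
\begin{equation}\label{Gamma}
\sum_{J\in\mathcal P_j}V^{(j)}(J)^2\leq2^{-j}\Gamma,\qquad\text{where }\Gamma:=V(V+2E+\kappa).
\end{equation}

\emph{Step 3: chaining.} For $J\in\mathcal P_j$, list in the order of revelation the terms $\xi_{l,i}\psi_i$ with $i\in J$, $l\in\mathcal L$ and $l\geq l_0+j$. Let $Z_{j,J}$ be the largest modulus of a partial sum of this list. We claim that
\begin{equation}\label{chain}
Z\leq4\sum_j\max_{J\in\mathcal P_j}Z_{j,J}.
\end{equation}
Put $F_j(W):=\one\{l_0+j\in\mathcal L\}\sum_{i\in W}\xi_{l_0+j,i}\psi_i$. Fix $m$, let $W_j$ be the union of the cells of $\mathcal P_j$ contained in $[m]$, and let $W_{-1}:=\emptyset$. Then
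$$
\sum_jF_j([m])=\sum_j\sum_{j'\geq j}F_{j'}(W_j\setminus W_{j-1})+\sum_jF_j([m]\setminus W_j).
$$
The set $W_j\setminus W_{j-1}$ is a union of at most three cells $J$ of $\mathcal P_j$, and $\sum_{j'\geq j}F_{j'}(J)$ is the sum of the whole list for $J$. The set $[m]\setminus W_j$ is an initial segment of one cell of $\mathcal P_j$, so $F_j([m]\setminus W_j)$ is zero or a partial sum of the list for that cell. This proves \eqref{chain}.

Given $\mathcal G_{l_0+j}$, the cells of $\mathcal P_j$ are fixed and each list is a martingale difference sequence. Theorem \ref{burkholder} and \eqref{Gamma} give
$$
\E\Big[\sum_{J\in\mathcal P_j}Z_{j,J}^4\,\Big|\,\mathcal G_{l_0+j}\Big]\leq K2^{-j}\,\E[\Gamma\mid\mathcal G_{l_0+j}].
$$
By \eqref{chain} and Minkowski's inequality, $\E[Z^4\mid\mathcal G_{l_0}]\leq K\,\E[\Gamma\mid\mathcal G_{l_0}]$.

\emph{Step 4: integration.} Put $\widehat V:=\widehat V_0([n])$ and $\Theta:=\E[E^2+\kappa V\mid\mathcal G_{l_0}]$. Both are $\mathcal G_{l_0}$-measurable. We have $\E\widehat V=v$, and \eqref{E} gives $\E\Theta\leq K\kappa v$. Since $V\leq\widehat V+E$,
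$$
\E[Z^4\mid\mathcal G_{l_0}]\leq K(\widehat V^2+\Theta).
$$
Let $Z':=Z\one\{\Theta\leq\widehat V^2\}$ and $Z'':=Z-Z'$. Then $\E[(Z')^2\mid\mathcal G_{l_0}]\leq K\widehat V$ and $\E[(Z'')^4\mid\mathcal G_{l_0}]\leq K\Theta$. Taking expectations and integrating in $x$,
$$
\E\|Z'\|_2^2\leq K\nu,\qquad\E\|Z''\|_4^4\leq K\kappa\nu .
$$
By \eqref{holder}, $N_t(Z)\leq\|Z'\|_2+t^{1/4}\|Z''\|_4$. Since $t\kappa=\eta$, the lemma follows.
\end{proof}

Fix $t\in T$, and split each function according to its \emph{height} $h$:
$$
\varphi_{i,0}:=\varphi_i\one\{t|\varphi_i|^2\leq1\},\qquad\varphi_{i,h}:=\varphi_i\one\{Q^{h-1}<t|\varphi_i|^2\leq Q^h\}\quad(h\geq1).
$$
Let $\pi(h)$ be numbers such that
\begin{equation}\label{pi}
\|\varphi_{i,h}\|_2^2\leq\pi(h)\qquad\text{for all }i\in B,
\end{equation}
and write $\pi(H)=\sum_{h\in H}\pi(h)$. For a set $\mathcal R$ of pairs $(h,l)$ with $h\geq0$ and $0\leq l<d$, put
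$$
\Xi(\mathcal R):=\E N_t\Big(\max_{m\leq n}\Big|\sum_{(h,l)\in\mathcal R}\sum_{i\leq m}\xi_{l,i}\varphi_{i,h}\Big|\Big).
$$
This quantity is subadditive over disjoint unions.

\begin{lemma}\label{triangle}
Assume \eqref{pi}.
\begin{enumerate}
\item[(a)] If $H$ is a finite nonempty interval of heights and $\pi(H)\leq\beta\leq2$, then
$$
\Xi(\{(h,l):h\in H,\ l\geq h\})\leq K\beta^{1/4}\log(2|H|).
$$
\item[(b)] If $\pi(H)\leq\Pi$ for every interval $H$ of $d$ positive heights, then
$$
\Xi(\{(h,l):l<h\})\leq4\sqrt Q\,\Pi .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w:=\lceil\log_2|H|\rceil$. First consider the pairs with $h\leq l\leq h+w$. Within one level, the order of revelation is the order of summation. So Doob's inequality, \eqref{holder} and \eqref{xi} bound the contribution of level $l$ by
$$
2\big(\bar\gamma_l\,\pi(H\cap[l-w,l])\big)^{1/2}.
$$
By Cauchy--Schwarz, these terms sum to at most $2\sqrt{(w+1)\beta}$.

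For the pairs with $l>h+w$, put $u:=h-\min H$ and $u':=l-w-\min H$. Then $0\leq u<2^w$ and $u<u'$. The set of such $(u,u')$ is the disjoint union of the rectangle $[0,2^w)\times[2^w,\infty)$ and the rectangles $D^-\times D^+$, where $D^-$ and $D^+$ are the left and right halves of a dyadic interval $D\subset[0,2^w)$ with $|D|\geq2$. There are $2^w$ rectangles. We divide them into $w+1$ generations, one for the first rectangle and one for each value of $|D|$. Within a generation, the first sides are disjoint, and so are the second sides.

In the original coordinates, a rectangle that contains some of our pairs becomes $H'\times\mathcal L$, with $H'\subset H$ and $\max H'\leq\min\mathcal L-w$. We apply Lemma \ref{rectangle} with
$$
\psi_i=\sum_{h\in H'}\varphi_{i,h},\qquad l_0=\min\mathcal L,\qquad\eta=Q^{-w},\qquad\nu=\pi(H')\sum_{l\in\mathcal L}\bar\gamma_l .
$$
By Cauchy--Schwarz, the numbers $\nu^{1/2}$ sum to at most $\sqrt\beta$ over each generation. Hence all the rectangles together contribute at most
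$$
K(w+1)\sqrt\beta+K2^wQ^{-w/4}\beta^{1/4}.
$$
Since $Q\geq16$ and $\beta\leq2$, this proves (a).

(b) For $h\geq1$, \eqref{holder} gives $N_t(\varphi_{i,h})\leq t^{-1/2}\|\varphi_{i,h}\|_1\leq Q^{(1-h)/2}\pi(h)$. Write $h=l+s$. By the triangle inequality and \eqref{xi}, the quantity in (b) is at most
$$
2Q\sum_{s\geq1}Q^{-s/2}\sum_{l=0}^{d-1}\pi(l+s)\leq4\sqrt Q\,\Pi .\qedhere
$$
\end{proof}

\subsection{Main Result}
Lemma \ref{triangle} needs one summable majorant $\pi$ for all $i\in B$. We obtain it by the pigeonhole principle. Define the \emph{profile} of $\varphi_i$ to be the probability measure $\sigma_i$ on $\mathbb Z/d\mathbb Z$ given by
$$
\sigma_i(r):=\sum_{h\in\mathbb Z,\ h\equiv r}\ \int|\varphi_i|^2\,\one\{Q^{h-1}<|\varphi_i|^2\leq Q^h\}\,d\mu .
$$
An \emph{arc} is a nonempty set of consecutive residues.

\begin{proposition}\label{general}
Let $C_1,\dots,C_k$ be arcs that partition $\mathbb Z/d\mathbb Z$, and let $\beta_1,\dots,\beta_k\in(0,1]$. Suppose that for each $i$ there is a shift $r_i$ with $\sigma_i(C_s+r_i)\leq\beta_s$ for all $s$. Put
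$$
\Sigma:=\sum_{s=1}^k\beta_s^{1/4}\log(2|C_s|).
$$
Then there is $I\subset[n]$ with $|I|\geq n^{1-\varepsilon}$ such that $\|\M a\|_{2,\infty}\leq K(\varepsilon)\,\Sigma\,\|a\|_2$ for every $a\in\mathbb C^n$ supported in $I$.
\end{proposition}

\begin{proof}
Note that $1\leq\sum_s\beta_s\leq\Sigma/\log2$. If $n<n_0(\varepsilon)$, we take $I=[n]$ and use Theorem \ref{MR}. So assume that $n$ is large.

\emph{Step 1: the set $B$.} For $r\in C_s$, round $\sigma_i(r+r_i)$ up to a multiple $q_i(r)\beta_s/|C_s|$, with $q_i(r)$ an integer. Then $\sum_{r\in C_s}q_i(r)\leq2|C_s|$. So $q_i$ is a vector of $d$ nonnegative integers with sum at most $2d$. By \eqref{d}, the pair $(r_i,q_i)$ takes at most $d\binom{3d}d\leq16^d\leq16n^{\varepsilon/5}$ values.

Let $B$ be a largest set of indices on which this pair is constant. Then $|B|\geq n^{1-\varepsilon/5}/16$. After translating the arcs by the common shift, we have a function $\sigma$ on $\mathbb Z/d\mathbb Z$ with
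\begin{equation}\label{sigma}
\sigma_i\leq\sigma\quad(i\in B),\qquad\sigma(C_s)\leq2\beta_s\quad(1\leq s\leq k).
\end{equation}
Let $I$ be the random subset of $B$ with parameter $\delta$. Its expected size is at least $n^{1-7\varepsilon/10}/16$, so Chebyshev's inequality gives $\Pr(|I|\geq n^{1-\varepsilon})>1/2$. Define
$$
A(I):=\max\{N(\M a):a\in\mathbb R^n\text{ is supported in }I,\ \|a\|_2\leq1\}.
$$
By \eqref{holder} and Theorem \ref{MR}, $A(I)\leq L$. We will show that
\begin{equation}\label{goal}
\Pr(A(I)>A_0)<1/2,\qquad A_0:=K_0Q^{5/2}\,\Sigma,
\end{equation}
for a large absolute constant $K_0$. The proposition then follows from \eqref{weak}, on splitting $a$ into real and imaginary parts.

\emph{Step 2: the family $\mathcal I$.} Suppose that \eqref{goal} fails. For each $I$ with $A(I)>A_0$, take a maximizer and round each coordinate toward zero to the nearest element of $\mathcal A$. Call the result $a(I)$. A coordinate of modulus at least $2/n$ changes by at most a $1/L$ fraction of itself, and any other changes by at most $2/n$. So the $\ell^2$ error is at most $1/L+2/\sqrt n\leq2/L$. By Theorem \ref{MR}, there is $t=t(I)\in T$ with
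$$
N_t(\M a(I))\geq A(I)-2\geq1 .
$$
Since $N_t(\M a)\leq\sum_i|a_i|N_t(\varphi_i)$, this forces $\sum_iN_t(\varphi_i)^2\geq1$. By \eqref{hardy}, at most $8n$ values of $t$ can occur.

Define the levels and the masses $\gamma_l$ of $a(I)$ as in Section \ref{mart}. Classify the sets $I$ with $A(I)>A_0$ according to
$$
t(I),\qquad|I|,\qquad\lceil A(I)\rceil,\qquad(\lfloor4d\gamma_l\rfloor)_{0\leq l<d}.
$$
By \eqref{d}, the number of classes is at most $8n\cdot n\cdot L\cdot\binom{5d}d\leq256Ln^{9/4}\leq n^3/2$. So some class $\mathcal I$ has probability at least $n^{-3}$, and Section \ref{mart} applies to it. There are fixed numbers $t$ and $A>A_0$ such that
\begin{equation}\label{class}
A(I)\leq A,\qquad N_t(\M a(I))\geq A-3\qquad(I\in\mathcal I).
\end{equation}

\emph{Step 3: the part outside $U$.} The coefficients on $S_0$ have $\ell^1$ norm at most $\sqrt Q$. So \eqref{class} gives
$$
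A-3\leq\sqrt Q+A\Big(\sum_{l\geq1}\gamma_l\Big)^{1/2},
$$
and hence $\sum_{l\geq1}\gamma_l\geq1/2$ if $K_0$ is large. Each $\gamma_l$ varies by at most $1/(4d)$ over $\mathcal I$, so $\sum_{l\geq1}\min_{\mathcal I}\gamma_l\geq1/4$. Lemma \ref{entropy} now gives $\E\|a-a\one_U\|_2^2\leq1-1/(4Q^2)$. The vector $a-a\one_U$ is supported in $I$, and therefore
\begin{equation}\label{rest}
\E N_t\big(\M(a-a\one_U)\big)\leq A\Big(1-\frac1{8Q^2}\Big).
\end{equation}

\emph{Step 4: the part on $U$.} Write $t=Q^{-j}$. By \eqref{sigma}, condition \eqref{pi} holds with
$$
\pi(0):=1,\qquad\pi(h):=\sigma(h+j\bmod d)\quad(h\geq1).
$$
Lemma \ref{triangle}(b), with $\Pi=2\sum_s\beta_s$, covers the pairs with $l<h$. The remaining pairs have $h<d$. Under the map $h\mapsto h+j\bmod d$, the preimage of $C_s$ in $\{1,\dots,d\}$ is a union of at most two intervals, each of length at most $|C_s|$ and of $\pi$-mass at most $2\beta_s$. We apply Lemma \ref{triangle}(a) to each of these intervals and to $H=\{0\}$. Altogether,
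\begin{equation}\label{martbound}
\E N_t(\M\xi)\leq K\sqrt Q\,\Sigma .
\end{equation}

Finally, $a=(a-a\one_U)+b+\xi$. By \eqref{class}, \eqref{rest}, \eqref{drift} and \eqref{martbound},
$$
A-3\leq A\Big(1-\frac1{8Q^2}\Big)+1+K\sqrt Q\,\Sigma .
$$
Thus $A\leq8Q^2(4+K\sqrt Q\,\Sigma)$, which contradicts $A>A_0$ when $K_0$ is large.
\end{proof}

\begin{theorem}\label{main}
Let $(\varphi_i)_{i=1}^n$, $n\geq3$, be an orthonormal system on a probability space, and let $0<\varepsilon<1$. There is $I\subset[n]$ with $|I|\geq n^{1-\varepsilon}$ such that, for every $a\in\mathbb C^n$,
\begin{equation}\label{eq:main}
\Bigg\|\max_{m\leq n}\Big|\sum_{i\in I,\ i\leq m}a_i\varphi_i\Big|\Bigg\|_{2,\infty}\leq K(\varepsilon)\log\log n\cdot\|a\|_2 .
\end{equation}
\end{theorem}

\begin{remark}
Since $\mu(\Omega)=1$, the same bound holds in $L^p$ for each $p<2$, with a constant $K(\varepsilon,p)$. The factor $\log\log n$ counts the generations of rectangles in Lemma \ref{triangle}(a).
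\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{general} with the single arc $\mathbb Z/d\mathbb Z$ and $\beta_1=1$. Then $\Sigma=\log(2d)\leq K\log\log n$.
\end{proof}

The loss disappears when each function is concentrated near one height.

\begin{theorem}\label{orlicz}
In the setting of Theorem \ref{main}, let $\alpha,R>0$, and suppose that there are numbers $\lambda_i>0$ with
\begin{equation}\label{eq:orlicz}
\int_{\{\varphi_i\neq0\}}|\varphi_i|^2\,\big|\log(|\varphi_i|/\lambda_i)\big|^\alpha\,d\mu\leq R\qquad(i\in[n]).
\end{equation}
Then $I$ can be chosen so that \eqref{eq:main} holds with $K(\varepsilon,\alpha,R)$ in place of $K(\varepsilon)\log\log n$.
\end{theorem}

\begin{remark}
With $\lambda_i=1$, condition \eqref{eq:orlicz} amounts to boundedness in the Orlicz space of Theorem \ref{Burstein}. With other $\lambda_i$, it covers systems that are bounded in no such space. For instance, it holds for every system whose members have constant modulus on their supports, whatever the sizes of the supports and whatever the ordering.
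\end{remark}

\begin{proof}[Proof of Theorem \ref{orlicz}]
Let $r_i$ be the integer with $Q^{r_i-1}<\lambda_i^2\leq Q^{r_i}$. Suppose that $|h-r_i|\geq2^s$ with $s\geq1$. On the set where $Q^{h-1}<|\varphi_i|^2\leq Q^h$, we have
$$
\big|\log(|\varphi_i|/\lambda_i)\big|\geq\tfrac12(2^s-1)\log Q\geq2^s .
$$
So all such $h$ together carry at most $R2^{-s\alpha}$ of the integral of $|\varphi_i|^2$.

Represent the residues by the integers in $(-d/2,d/2]$, which are representatives of least modulus. As arcs, take the nonempty intersections of this range with $[-1,1]$ and with the intervals $\pm[2^s,2^{s+1})$, $s\geq1$. The hypothesis of Proposition \ref{general} holds with the bound $1$ for the first arc and $\min(1,R2^{-s\alpha})$ for the others. Hence
$$
\Sigma\leq K+K\sum_{s\geq1}s\,(R2^{-s\alpha})^{1/4}\leq K(\alpha,R).\qedhere
$$
\end{proof}

We now pass to infinite systems.

\begin{theorem}\label{infinite}
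Let $(\varphi_i)_{i=1}^\infty$ be an orthonormal system on a probability space, and let $\varepsilon>0$. There are indices $n_1<n_2<\cdots$, with $n_k\leq k^{1+\varepsilon}$ for all $k$, such that $\sum_ka_k\varphi_{n_k}$ converges almost everywhere whenever
\begin{equation}\label{weyl}
\sum_k|a_k|^2\big(\log\log(k+2)\big)^2<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Choose $0<\varepsilon'<1$ with $(1-\varepsilon')(1+\varepsilon)>1$. For each $r\geq2$, apply Theorem \ref{main} to the functions with indices in $(2^r,2^{r+1}]$. This gives a set $I_r$ with $|I_r|\geq2^{r(1-\varepsilon')}$. List $\bigcup_rI_r$ in increasing order as $(n_k)$. If $n_k\in I_r$ with $r\geq3$, then $k\geq|I_{r-1}|$, so $n_k\leq4k^{1/(1-\varepsilon')}$. Hence $n_k\leq k^{1+\varepsilon}$ for all $k$ larger than some $k_0$. Adjoin the indices $1,\dots,k_0$ and relabel. The bound then holds for all $k$.

Assume \eqref{weyl}. Let $F_r:=\sum_{n_k\in I_r}a_k\varphi_{n_k}$, and let $F_r^\sharp$ be the largest modulus of a partial sum of $F_r$. If $n_k\in I_r$, then $2^r<k^{1+\varepsilon}$, so $\log r\leq K(\varepsilon)\log\log(k+2)$. Therefore
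$$
\sum_r\|F_r\|_2^2\log^2r<\infty .
$$
By Theorem \ref{MR}, $\sum_rF_r$ converges almost everywhere. By \eqref{eq:main}, for every $\lambda>0$,
$$
\sum_r\mu(F_r^\sharp>\lambda)\leq K(\varepsilon)\lambda^{-2}\sum_r\|F_r\|_2^2\log^2r<\infty .
$$
The Borel--Cantelli lemma shows that $F_r^\sharp\to0$ almost everywhere, so the whole series converges almost everywhere.
\end{proof}

\subsection{A Probabilistic Lower Bound}\label{lower}
The subsystems in \cite{Burstein,KL,Limonova} are Bernoulli subsets of polylogarithmic density. For unbounded systems that procedure cannot give \eqref{eq:main}, even under the hypothesis of Theorem \ref{orlicz}.

\begin{theorem}\label{sharp}
Let $s\geq3$ be an integer and $0<\theta<1$. There is an orthonormal system of $n$ functions, each of constant modulus on its support, with $e^s\leq n\leq(4s/\theta)^s$ and the following property. If $I$ contains each index independently with probability at least $\theta$, then with probability at least $1/2$ there is a nonzero $a$ supported in $I$ with
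$$
\|\M a\|_{2,\infty}\geq\sqrt{s/8}\,\|a\|_2 .
$$
\end{theorem}

\begin{remark}
Given $\rho>0$, take $\theta=s^{-2\rho}$ with $s$ large. Then $s\leq\log n\leq K(\rho)s\log s\leq s^2$. So the theorem applies to the density $\log^{-\rho}n$, and its lower bound has order at least $\sqrt{\log n/\log\log n}$. This concerns Bernoulli selection only. It does not show that the size $n^{1-\varepsilon}$ in Theorem \ref{main} is best possible.
\end{remark}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $M:=\lceil s/\theta\rceil$. Consider the words $w=((j_1,e_1),\dots,(j_l,e_l))$ of length $0\leq l<s$ in the alphabet $[M]\times\{\pm1\}$. Take independent symmetric signs $r_{w,j}$ on $\Omega$, one for each word $w$ and each $j\in[M]$. Define
$$
\Omega_\emptyset:=\Omega,\qquad\Omega_{w(j,e)}:=\Omega_w\cap\{r_{w,j}=e\},\qquad\varphi_{w,j}:=2^{l/2}\one_{\Omega_w}r_{w,j}.
$$
These functions have norm one. They are orthogonal, because in the product of two of them the sign attached to a word of maximal length is independent of all the other factors. Their number $n$ lies between $M^s$ and $(2M)^s$. Order them by increasing \emph{position} $\sum_{k\leq l}e_k2^{-k}$, breaking ties arbitrarily.

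Starting from the empty word, choose at each word $w$ the least $j$ such that $\varphi_{w,j}$ is selected, and continue to the two words $w(j,\pm1)$, up to length $s-1$. We inspect fewer than $2^s$ words, and each inspection involves new indices. So the procedure fails with probability at most $2^s(1-\theta)^M\leq(2/e)^s<1/2$.

If it succeeds, give each chosen function whose word has length $l$ the coefficient $2^{-l/2}$. Then $\|a\|_2^2=s$. Each $x\in\Omega$ lies in the support of exactly one chosen function for each $l$. Let $e_{l+1}(x)=\pm1$ be the value of that term at $x$. The signs $e_1(x),\dots,e_s(x)$ are independent and symmetric. The term of length $l$ has position $\sum_{k\leq l}e_k(x)2^{-k}$, which is less than $y(x):=\sum_{k\leq s}e_k(x)2^{-k}$ exactly when $e_{l+1}(x)=1$. Hence the partial sum over all positions less than $y(x)$ equals the number of $k$ with $e_k(x)=1$. It follows that $\mu(\M a\geq s/2)\geq1/2$, and so $\|\M a\|_{2,\infty}\geq s/\sqrt8$.
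\end{proof}

\end{document}
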